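\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathrm E}
\newcommand{\pen}{\mathrm{pen}}

\begin{document}

\title{The Value of a Differential Equation in Regression:\\ Equation-Free Estimation and Minimax Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much knowledge of an approximate ordinary differential equation (ODE) can reduce the risk of nonparametric regression. The benchmark is the minimax risk of a statistician who is told the equation and the size of its error. The comparison is made separately for every equation and every design, with no bound on the size of the coefficients. For linear equations of any fixed order with rational coefficients, we construct a polynomial-time piecewise polynomial estimator that uses no equation and attains the benchmark up to a constant factor and an additive term. For non-oscillatory equations, bounded curves and polynomially spaced designs, that term is $O(\log^3 n/n)$. For nonlinear first-order rational equations built from $D$ monomials, the worst-case ratio between the risks without and with the equation has the exact order $D\log(en/D)$ on every design. For the oscillatory family $g''=(\theta_1x+\theta_2)g$, the same ratio has order $n$. In particular, knowing a local quasi-linear constraint $g'=ag+b$ with rational coefficients cannot improve the exponent of the convergence rate, however stiff or misspecified the constraint is.
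\end{abstract}

\section{Introduction}

Laboratory fire experiments yield few observations. In the wind-tunnel study of \citet{albini}, each firebrand is burned only once, and a curve of density against burn time must be recovered from a handful of points. The experimenter also has a physical argument, which says that the curve should nearly satisfy an ordinary differential equation (ODE). It is natural to hope that the equation can stand in for the missing data.

\citet{geA} pursued this idea with the local quasi-linear (LQL) model $g'(x)=a(x)g(x)+b(x)$, building the equation into a local polynomial fit. Companion papers treat misspecified exponential models and nonlinear equations \citep{geB,geC}. Their estimator beat local linear regression in simulations, where the equation was known. On the firebrand data, where it had to be estimated, the estimator won in two groups out of eight. This mixed outcome raises a question that no comparison of two particular estimators can settle. How much better can the best procedure that knows the equation be than the best procedure that does not?

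Earlier work addresses parts of this question. \citet{doumeche} and \citet{gogo} obtain minimax rates under an approximate physical law, using estimators that are given the operator and design densities that are bounded. Their benchmark is a smoothness class, and the matching upper bounds require constant coefficients or a common eigenbasis. \citet{zhu} allow an unknown nonlinear equation, under bounds on its parameters or derivatives. The closest work is that of \citet{nem} and \citet{gn}, continued by \citet{jn} and \citet{ostrovskii}. They show that, on a regular grid, an unknown linear operator with constant coefficients costs only logarithmic factors relative to the usual smoothness or parametric rate. Their results allow arbitrary oscillation, and rest on shift invariance. That invariance is lost with variable coefficients, nonlinear equations or irregular designs.

This paper treats all three. We also use a more demanding benchmark: the minimax risk for the particular equation, error bound and design at hand. For a stiff equation, it can be far below the smoothness rate. We never compute this risk. Instead, we show that almost every piece needed to approximate the curve supplies a perturbation that the equation permits. These perturbations form a hypercube, which is hard to estimate even when the equation is known.

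Several of the tools are classical. We use the model selection theory of \citet{bm}, the packing bound of \citet{haussler}, and the Rolle argument of \citet{khovanskii}. Geometric meshes for boundary layers come from $hp$ approximation \citep{schwab,melenk}. Subdividing a curve at the zeros of its derivatives follows \citet{pila}. Replacing a trajectory by a few extremal arcs is the bang-bang principle \citep{sussmann}, and bandwidths determined by the local design appear in \citet{gaiffas}.

Section~\ref{sec:method} defines the models and the benchmark, and Section~\ref{sec:est} constructs two estimators. Section~\ref{sec:theory} states the results. Sections~\ref{sec:app} and~\ref{sec:mis} specialize them to the firebrand equation and to misspecified LQL models. Sections~\ref{sec:disc} and~\ref{sec:concl} give limitations and conclusions. The theorems are proved in the Appendix.

\section{Methodology}
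\label{sec:method}

\subsection{Regression Model and Benchmark}

We observe
\[
y_i=g(x_i)+\sigma\varepsilon_i,\qquad i=1,\ldots,n.
\]
Write $\|f\|^2=\sum_i f(x_i)^2$. The risk of an estimator $\bar g$ and the minimax risk of a class $\cG$ are
\[
R(\bar g,g)=\frac1n\E\|\bar g-g\|^2,\qquad
R^*(\cG)=\inf_{\bar g}\sup_{g\in\cG}R(\bar g,g).
\]
An equation, together with a bound on its error, defines a class $\cG$. The estimators competing in $R^*(\cG)$ may use this information in any way. For a family $\mathbb G$ of classes, the \emph{price of not knowing the equation} is
\begin{equation}
\mathrm{Price}(\mathbb G)=\inf_{\bar g}\ \sup_{\cG\in\mathbb G}\ \sup_{g\in\cG}\ \frac{R(\bar g,g)}{R^*(\cG)+\sigma^2/n}.
\label{eq:price}
\end{equation}
The term $\sigma^2/n$, the cost of one parameter, guards against degenerate classes. Taking $\bar g(x_i)=y_i$ shows that the price never exceeds $n$.

\subsection{Linear Model}

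Let $\partial=d/dx$ and $L=\partial^r+\sum_{i<r}a_i(x)\partial^i$, with $r\ge1$. The linear model is
\begin{equation}
\cH=\{g\in W^{r,\infty}[0,1]:\ |Lg-b|\le\delta\ \text{ a.e.}\},
\label{eq:H}
\end{equation}
where $\delta(x)\ge0$ bounds the error of the equation. The LQL model has $r=1$ and $\delta=0$.

\subsection{Nonlinear First-Order Model}

Let $\mathcal Y$ be a closed interval, possibly unbounded, and let $F_-\le F_+$ on $[0,1]\times\mathcal Y$. The nonlinear model is
\begin{equation}
\cG=\{g:[0,1]\to\mathcal Y\ \text{Lipschitz}:\ F_-(x,g(x))\le g'(x)\le F_+(x,g(x))\ \text{ a.e.}\}.
\label{eq:G}
\end{equation}
It includes exact equations, errors whose size depends on the state, and known bounds on $g$.

\section{The Proposed Estimations}
\label{sec:est}

\subsection{Equation-Free Piecewise Polynomial Estimation}

A \emph{window} is a set of consecutive design points, and $\Delta$ is the smallest distance between design points. The first estimator uses only the data, $\sigma$ and $r$.

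\medskip
\noindent Step 1: A \emph{profile} is a vector $(\gamma,\lambda_1,\ldots,\lambda_r)$ in which $\gamma/\sigma$ and the $\lambda_j$ are integer powers of two, with
\[
n^{-1/2}\le\gamma/\sigma\le\Delta^{-r},\qquad 1\le\lambda_1\le\cdots\le\lambda_r<2/\Delta.
\]
Put $\omega(d)=\gamma\prod_j\min(1,\lambda_jd)$. An interval $[s,t]$ between design points is \emph{heavy} if
\[
\sum_{s<x_i<t}\omega\bigl(\min(x_i-s,t-x_i)\bigr)^2\ge\sigma^2.
\]

\noindent Step 2: For each window and profile, place knots as follows. The first and last points of the window are knots. Starting from the first point $s$, find the first point $t$ of the window for which $[s,t]$ is heavy. Make $t$ and its predecessor knots, and repeat from $t$ for as long as possible. If $M$ heavy intervals are found, there are at most $2M+2$ knots. Consecutive knots never bound a heavy interval.

\medskip
\noindent Step 3: Assign each point of the window to a nearest knot. A \emph{local model} is the space of polynomials of degree less than $k$ on the window, for some $k\le n$. It may also be enlarged, using one profile, by the functions
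\begin{equation}
(x-s)^i\,\mathbf 1\{x\text{ is assigned to }s,\ \lambda_{i+1}|x-s|<1\},\qquad s\text{ a knot},\ 0\le i<r.
\label{eq:basis}
\end{equation}
Let $N_0$ be the total number of local models over all windows.

\medskip
\noindent Step 4: Choose a partition of the design into windows, and a local model on each, to minimize
\[
\sum_{\text{windows}}\bigl\{\text{residual sum of squares}+8\sigma^2(\text{dimension}+\log 2N_0)\bigr\}.
\]
The resulting least squares fit is $\tilde g$.

\medskip
The criterion is additive, so $\tilde g$ requires $N_0$ linear least squares fits and one shortest-path calculation. For fixed $r$, we have $N_0=O(n^3\log^{r+1}(en/\Delta))$.

\subsection{Piecewise ODE Estimation}
\label{sec:ode}

The second estimator gives the sharp price in the nonlinear model. Fix integers $p,q\ge1$. A polynomial has \emph{bidegree at most} $(p,q)$ if its degrees in $x$ and $y$ are at most $p$ and $q$. An \emph{arc} is a solution, on an interval, of $f'=P(x,f)/Q(x,f)$, where $P,Q$ have bidegree at most $(p,q)$ and $Q(x,f(x))\ne0$. Let $\cA_m$ consist of the continuous functions on $[0,1]$ made of at most $m$ arcs, using at most three pairs $(P,Q)$.

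\medskip
\noindent Step 1: Put $V_m=\min\{C_0q(m+p),n\}$, where $C_0\ge2$ is the absolute integer constant of Lemma~\ref{lem:cross}. Let $m_0$ be the first $m$ with $V_m=n$. For $m<m_0$, let $\Theta_m\subset\mathbb R^n$ be the restriction of $\cA_m$ to the design, and let $\Theta_{m_0}=\mathbb R^n$.

\medskip
\noindent Step 2: Choose $\cN_m\subset\Theta_m$ whose points are at least $\sigma\sqrt{V_m}$ apart, and which comes within that distance of every point of $\Theta_m$.

\medskip
\noindent Step 3: With $\kappa$ a sufficiently large absolute constant, let $\hat g$ minimize
\[
\|y-\theta\|^2+\kappa\sigma^2V_m\log(en/V_m),\qquad m\le m_0,\quad\theta\in\cN_m.
\]

\section{Theoretical Properties}
\label{sec:theory}

We use the following assumptions.
\begin{itemize}
\item[(I)] The design is any set $0\le x_1<\cdots<x_n\le1$, with $n\ge2$.
\item[(II)] The $\varepsilon_i$ are independent standard normal variables, and $\sigma>0$ is known.
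\item[(III)] In~(\ref{eq:H}), the functions $a_i$, $b$ and $\delta$ are real and rational, have no poles in $[0,1]$, and have numerators and denominators of degree at most $p$, where $p\ge1$.
\item[(IV)] In~(\ref{eq:G}), $F_\pm=P_\pm/Q_\pm$, where all four polynomials have bidegree at most $(p,q)$ and $Q_\pm>0$ on $[0,1]\times\mathcal Y$. Also $p,q\ge1$ and $D:=(p+1)(q+1)\le n$.
\end{itemize}
The sizes of the coefficients are unrestricted. Below, $c$ and $C$ are positive absolute constants, and $c_r$ and $C_r$ depend only on $r$. We write
\[
B=\sup_{[0,1]}|g|,\qquad \ell=\log(en/\Delta)+\log(1+B/\sigma).
\]
Let $\zeta_1(x),\ldots,\zeta_r(x)$ be the roots of $\zeta^r+\sum_{i<r}a_i(x)\zeta^i$. The \emph{oscillation} of $L$ is
\[
\Omega=\int_0^1\min\{w(x),1/\Delta\}\,dx,\qquad
w(x)=\max_j\bigl(|\operatorname{Im}\zeta_j(x)|-|\operatorname{Re}\zeta_j(x)|\bigr)_+.
\]
It is zero whenever the roots are real, and in particular for every first-order equation.

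\begin{theorem}[Linear Equations]
\label{thm:lin}
Under assumptions \textnormal{(I)--(III)}, for every class $\cH$ and every $g\in\cH$,
\begin{equation}
R(\tilde g,g)\le C_r\left\{R^*(\cH)+\frac{\sigma^2(p\ell+\Omega)\ell^2}{n}\right\}.
\label{eq:lin}
\end{equation}
\end{theorem}

\begin{theorem}[Nonlinear First-Order Equations]
\label{thm:nonlin}
Under assumptions \textnormal{(I)}, \textnormal{(II)} and \textnormal{(IV)}, for every class $\cG$ and every $g\in\cG$,
\begin{align}
R(\hat g,g)&\le C\log(en/D)\left\{qR^*(\cG)+\frac{D\sigma^2}{n}\right\},\label{eq:non1}\\
R(\tilde g,g)&\le C_r\ell^3\left\{qR^*(\cG)+\frac{D\ell\sigma^2}{n}\right\}.\label{eq:non2}
\end{align}
The second bound holds for any $r\ge1$ in the definition of $\tilde g$.
\end{theorem}

\begin{theorem}[Exact Order of the Price]
\label{thm:price}
Assume \textnormal{(I)} and \textnormal{(II)}, and let $\mathbb G_{p,q}$ be the family of nonempty classes satisfying \textnormal{(IV)}. If $q=1$ or $p\ge5$, then on every design
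\[
cD\log(en/D)\le\mathrm{Price}(\mathbb G_{p,q})\le CD\log(en/D).
\]
The lower bound already holds for exact polynomial equations. When $q=1$, it holds for the equations $g'=a(x)g$.
\end{theorem}

\begin{theorem}[Oscillatory Equations]
\label{thm:airy}
Assume \textnormal{(I)} and \textnormal{(II)}. For each real $\theta_1,\theta_2$, the solutions of
\begin{equation}
g''(x)=(\theta_1x+\theta_2)g(x)
\label{eq:airy}
\end{equation}
have minimax risk at most $2\sigma^2/n$. Over all such equations and their solutions bounded by $2\sigma$, every estimator has maximal risk at least $\sigma^2/8$. Hence the price of this family lies between $n/24$ and $n$.
\end{theorem}

\begin{remark}
If $1/\Delta$ and $B/\sigma$ are at most polynomial in $n$, then $\ell=O(\log n)$. For fixed $p$ and $\Omega=O(\ell)$, the equation then improves the worst-case risk by at most a constant factor whenever $R^*(\cH)\ge\sigma^2\log^3n/n$. The proof of Theorem~\ref{thm:price} with $q=1$ uses curves bounded by $\sigma\sqrt{\log n}$. It shows that the additive term in~(\ref{eq:lin}) cannot in general be $o(\sigma^2\log n/n)$. Theorem~\ref{thm:airy} shows that no estimator satisfies~(\ref{eq:lin}) with $\Omega$ deleted.
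\end{remark}

Bound~(\ref{eq:non1}) involves neither $B$ nor $\Delta$. It also has a counterpart for prediction at a new point.

\begin{corollary}[Prediction]
\label{cor:pred}
Assume \textnormal{(II)} and \textnormal{(IV)}. Let the design be an i.i.d.\ sample, independent of the errors, from any atomless distribution $\nu$ on $[0,1]$. Let $R^*_\nu(\cG)$ be the minimax risk for squared $L^2(\nu)$ loss. Extend $\hat g$ by carrying each fitted value to the right until the next design point, and by zero to the left of $x_1$. Then, for every $g\in\cG$,
\[
\E\int(\hat g-g)^2d\nu\le C\log(en)\left\{\log(en)+\frac{B^2}{\sigma^2}\right\}\left\{qR_\nu^*(\cG)+\frac{D\sigma^2}{n}\right\}.
\]
\end{corollary}

Theorems~\ref{thm:price} and~\ref{thm:airy} separate two families that look alike. Ignorance of $(\theta_1,\theta_2)$ costs a factor of order $\log n$ in $g'=(\theta_1x+\theta_2)g$, and a factor of order $n$ in $g''=(\theta_1x+\theta_2)g$. The second statement holds even on a regular grid. Thus the constant-coefficient theory of \citet{gn} does not extend in full to coefficients of degree one.

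\section{Application}
\label{sec:app}

The firebrand equation of \citet{geA} is
\[
g'(t)=\beta u\left(\frac{e^{\lambda t}}{\rho_Id_I}-2\lambda g(t)\right),
\]
where $u$ is wind speed, and $\rho_I$ and $d_I$ are initial density and diameter. For fixed experimental conditions, it implies $(\partial-\lambda)(\partial+2\lambda\beta u)g=0$. After time is rescaled to $[0,1]$, this is model~(\ref{eq:H}) with $r=2$, $\delta=0$ and $\Omega=0$. Theorem~\ref{thm:lin} gives
\[
R(\tilde g,g)\le C\sigma^2\ell^3/n
\]
for all values of the physical parameters and all distinct burn times. No pilot estimate of $\beta$ or $\lambda$ is needed. If the second-order equation holds only up to a constant error $\delta$, the same estimator attains the corresponding minimax risk up to a constant factor and this additive term.

The Michaelis--Menten equation $g'=K_mg/\{x(K_m+x)\}$, on an interval away from its poles, is covered with $r=1$ and $p=2$. The logistic equation studied by \citet{geC} falls under Theorem~\ref{thm:nonlin} with $q=2$.

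\section{Model Misspecification}
\label{sec:mis}

The effect of a given error depends strongly on the equation. Consider $|g'+\Lambda g|\le\delta$, with $\delta>0$ constant. For $\Lambda=0$ and a regular design, this is a Lipschitz class, with minimax risk of order $n^{-2/3}$. For $\Lambda>0$, each member lies within $\delta/\Lambda$ of a multiple of $e^{-\Lambda x}$, so the minimax risk is at most $\delta^2/\Lambda^2+\sigma^2/n$. Theorem~\ref{thm:lin} covers this entire range without being given $\Lambda$ or $\delta$.

Smooth errors are also covered. Let $a$ and $b$ be polynomials of degree at most $p$, and suppose that the $s$th derivative of $g'-ag-b$ is bounded by $\delta$, where $s\ge1$. Then $L=\partial^s(\partial-a)$, whose characteristic equation is
\[
\zeta^{s+1}=\sum_{j=0}^s\binom sj a^{(j)}\zeta^{s-j}.
\]
If $a\equiv0$, then $\Omega=0$. Otherwise let $\psi(x)=\sum_z|x-z|^{-1}$, summed over the complex zeros of $a$ with multiplicity. Since $|a^{(j)}|\le|a|\psi^j$, any root with $|\zeta|>3s\psi$ has the form $a(1+v)$ with $|v|\le1/2$. Hence $w\le3s\psi$ and $\Omega\le Csp\ell$. The additive term in~(\ref{eq:lin}) is again at most $C_r\,p\ell^3\sigma^2/n$.

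\section{Discussion}
\label{sec:disc}

These results are compatible with the gains reported by \citet{geA}. Their comparator has degree one, whereas $\tilde g$ chooses its degrees and windows from the data. Our constants have not been optimized, and we report no numerical comparison. The theorems therefore do not decide which method is better for three to five observations. Nor do they cover extrapolation to regions that the design does not sample. In Corollary~\ref{cor:pred}, the factor $B^2/\sigma^2$ leaves room for a large benefit when the data are sparse and nearly noiseless.

Some restriction on the coefficients is necessary, because every smooth curve solves $g'=b$ for some $b$. We have restricted their degree. We have also assumed Gaussian errors of known variance, and we do not give an efficient algorithm for $\hat g$. The best power of $\ell$ and the best dependence on intermediate values of $\Omega$ in~(\ref{eq:lin}) remain open. So does the removal of the factor multiplying $R^*(\cG)$ in~(\ref{eq:non1}), since Theorem~\ref{thm:price} establishes sharpness only in the worst case over classes.

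\section{Conclusions}
\label{sec:concl}

We compared regression with and without a differential equation, one equation and one design at a time. A non-oscillatory linear equation with rational coefficients is worth at most a constant factor and a nearly parametric additive term. A nonlinear first-order rational equation is worth a factor of order $D\log(en/D)$ in the worst case. An oscillatory equation with variable coefficients can be worth a factor of order $n$, the largest possible.

\appendix
\section{Proofs of Theorems~\ref{thm:lin}--\ref{thm:airy} and Corollary~\ref{cor:pred}}

\subsection{Auxiliary Results}

The first lemma is a form of Assouad's inequality.

\begin{lemma}
\label{lem:cube}
Let $\phi_1,\ldots,\phi_M$ have disjoint supports on the design, with $\|\phi_j\|=v\sigma$ and $v\le1$. Under the uniform prior on $\{g_0+\sum_j\tau_j\phi_j:\tau\in\{0,1\}^M\}$, every estimator has average risk at least $Mv^2\sigma^2/(8n)$.
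\end{lemma}

\begin{proof}
Changing $\tau_j$ gives Kullback--Leibler divergence $v^2/2$, and hence total variation distance at most $1/2$. On the support of $\phi_j$, the two squared losses sum to at least $\|\phi_j\|^2/2$. The average of their expectations is therefore at least $\|\phi_j\|^2/8$. Sum over $j$.
\end{proof}

We also use the elementary fact that the Bayes risk of a finite prior in this model is continuous in the support points, and is unchanged by a common translation.

\begin{lemma}
\label{lem:select}
If $S$ is the direct sum of local models on a partition into $W$ windows, then
\[
nR(\tilde g,g)\le C_r\Bigl\{\inf_{f\in S}\|f-g\|^2+\sigma^2\dim S+\sigma^2W\ell\Bigr\}.
\]
\end{lemma}

\begin{proof}
We use \citet[Theorem 4.2]{massart}. Suppose that subspaces have weights $z_S\ge0$ with $\sum_Se^{-z_S}\le1$, and that $\pen(S)\ge2\sigma^2(\sqrt{\dim S}+\sqrt{2z_S})^2$. Then penalized least squares has expected squared loss at most $C\inf_S\{\mathrm{dist}^2(g,S)+\pen(S)+\sigma^2\}$. Take $z_S=W\log2N_0$. At most $N_0^W$ models have $W$ windows, so both conditions hold. Finally, $\log2N_0\le C_r\ell$.
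\end{proof}

\begin{lemma}
\label{lem:geom}
Let $I$ be an interval between two design points, and let $d(x)$ be the distance to its nearer end. Suppose that $|f^{(k)}(x)|\le k!\,B'(A/d(x))^k$ in its interior, where $A\ge1$. Then the design points in $I$ split into at most $CA\ell$ windows, on each of which $f$ is within $B'2^{-k}$ of a polynomial of degree less than $\min(k,n)$.
\end{lemma}

\begin{proof}
Make the endpoints singletons. Group the other points by their nearer end and by the index $j\ge0$ for which $d_j\le d(x)<d_{j+1}$, where $d_j=\Delta(1+1/(2A))^j$. Each group spans an interval of length at most $d_j/(2A)$, on which $d\ge d_j$. Apply Taylor's theorem, or interpolate if $k>n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}

Throughout this proof, constants may depend on $r$. The number $\eta>0$ is a sufficiently small such constant.

\medskip
\noindent\textbf{Step 1: windows with nearly constant coefficients.}
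List, with multiplicity, the complex zeros and poles $z_j$ of those functions among $a_0,\ldots,a_{r-1},b,\delta$ that are not identically zero. There are at most $2(r+2)p$ of them. Put $\psi(x)=\sum_j|x-z_j|^{-1}$. From the first unused design point $\alpha$, form the window of design points in $[\alpha,\alpha+\eta/\psi(\alpha)]$, and repeat.

The next window starts at or after $\alpha+\rho$, where $\rho=\max\{\Delta,\eta/\psi(\alpha)\}$. The function $u/(1+2u)$ is increasing and subadditive, so
\[
\int_\alpha^{\alpha+\rho}\sum_j\frac{dx}{\Delta+|x-z_j|}\ge\sum_j\frac{\rho}{2\rho+|\alpha-z_j|}\ge\frac{\eta}{1+2\eta}.
\]
The integral over $[0,1]$ is at most $Cp\ell$. Hence there are at most $Cp\ell/\eta$ windows. Split them further according to the integer part of $\int_0^{x}\min(w,1/\Delta)$. This gives
\[
W_0\le C_r(p\ell+\Omega)
\]
windows. Singletons will be fitted by constants.

Let $I$ be the convex hull of any other window. Since $|I|\ge\Delta$ and $\int_I\min(w,1/\Delta)<1$, some $\xi\in I$ has $w(\xi)<1/|I|$. The roots at $\xi$, ordered by increasing modulus, thus satisfy
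\begin{equation}
|\zeta_j|\le2|\operatorname{Re}\zeta_j|+1/|I|.
\label{eq:sector}
\end{equation}
For complex $z$ within distance $|I|$ of $I$, we have $\sum_j|z-\alpha|/|\alpha-z_j|\le2\eta$. Factoring any one of the functions $a\in\{a_0,\ldots,a_{r-1},b,\delta\}$ therefore gives
\begin{equation}
|a(z)-a(\xi)|\le C\eta|a(\xi)|\le\tfrac12|a(\xi)|.
\label{eq:flat}
\end{equation}

\medskip
\noindent\textbf{Step 2: inversion uniformly in stiffness.}
For an interval $U\subset I$, put
\[
\mu_j=\max(|\zeta_j|,1/|U|),\qquad \Pi=\mu_1\cdots\mu_r,\qquad
\|h\|_U=\max_{0\le i\le r}\frac{\sup_U|h^{(i)}|}{\mu_1\cdots\mu_i}.
\]
Let $L_0=\prod_j(\partial-\zeta_j)$. By Vieta's formulae, $|a_i(\xi)|\le C\mu_{i+1}\cdots\mu_r$. Together with~(\ref{eq:flat}), this gives, on $U$,
\begin{equation}
|Lh|\le C\Pi\|h\|_U,\qquad |(L-L_0)h|\le C\eta\Pi\|h\|_U.
\label{eq:forward}
\end{equation}

\begin{lemma}
\label{lem:inverse}
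There is $\eta_0>0$, depending only on $r$, with the following property. Let $L_1=L_0+\sum_{i=0}^re_i\partial^i$, where the $e_i$ may be complex and $|e_i|\le\eta_0\mu_{i+1}\cdots\mu_r$ on $U$.
\begin{itemize}
\item[(i)] For each bounded measurable $u$, some solution of $L_1h=u$ on $U$ has $\|h\|_U\le C\sup|u|/\Pi$.
\item[(ii)] Every smooth $h$ with compact support inside $U$ has $\|h\|_U\le C\sup|L_1h|/\Pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Rescale so that $U=[0,1]$. Some $c_0\in\{0,2,\ldots,2r\}$ is at distance at least one from every $\operatorname{Re}\zeta_j$. By~(\ref{eq:sector}), $\mu_j\le C|\operatorname{Re}\zeta_j-c_0|$.

Use the norm $\sup_{\mathbb R}e^{-c_0x}|u(x)|$. The operator $\partial-\zeta_j$ has a convolution inverse $G_j$, obtained by integrating from the left if $\operatorname{Re}\zeta_j<c_0$ and from the right otherwise. Its norm is at most $1/|\operatorname{Re}\zeta_j-c_0|\le C/\mu_j$. Thus $\partial G_j=1+\zeta_jG_j$ has norm at most $C$. For $G=\prod_jG_j$,
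\[
\partial^iG=\prod_{j\le i}(\partial G_j)\prod_{j>i}G_j.
\]
Consequently, $\|Gu\|_U\le C\sup|u|/\Pi$ when $u$ is supported in $U$.

On $L^\infty(U)$, the operator $L_1G$ differs from the identity by at most $C\eta_0$. A Neumann series proves (i). For (ii), write $h=GL_0h$ to obtain $\|h\|_U\le C\sup|L_1h|/\Pi+C\eta_0\|h\|_U$, and absorb the last term.
\end{proof}

\noindent\textbf{Step 3: regularity of exact solutions.}

\begin{lemma}
\label{lem:analytic}
If $Lf=b$ and $|f|\le B'$ on $I$, then $|f^{(k)}(x)|\le Ck!\,B'(C/d(x))^k$ for all $k$, where $d(x)$ is the distance to the nearer end of $I$.
\end{lemma}

\begin{proof}
Let $U_x$ be the interval of length $d(x)$ centred at $x$, and put $K=\sup_x\|f\|_{U_x}<\infty$. Fix $x$ and rescale $U=U_x$ to unit length. Let $\chi$ be a fixed smooth function with values in $[0,1]$, supported inside $U$ and equal to one near $x$.

Integrate $b=L_0f+(L-L_0)f$ against $\chi$, and integrate the first term by parts. By~(\ref{eq:flat}) and~(\ref{eq:forward}),
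\begin{equation}
|b(\xi)|\le C\Pi(B'+\eta K).
\label{eq:b}
\end{equation}
For $j<i\le r$, the interpolation inequality on a unit interval gives $\sup_U|f^{(j)}|\le\eta\sup_U|f^{(i)}|+C_\eta B'$. By Leibniz's rule,
\[
|L(\chi f)-\chi b|\le C\sum_{j<i\le r}\mu_{i+1}\cdots\mu_r\sup_U|f^{(j)}|\le C\Pi(\eta K+C_\eta B').
\]
Lemma~\ref{lem:inverse}(ii) now yields $|f^{(i)}(x)|\le C(\eta K+C_\eta B')\mu_1\cdots\mu_i$ for $i\le r$. This holds at every interior point, with the $\mu_j$ belonging to that point. Since $d(\cdot)\ge d(x)/2$ on $U_x$, it follows that $K\le C(\eta K+C_\eta B')$. Here $C$ does not depend on $\eta$. Taking $\eta$ small gives $K\le CB'$.

By~(\ref{eq:flat}), $f$ extends holomorphically to the points within distance $|I|$ of $I$. In the rescaled variable, let $z(t)=t+v\chi(t)$, where $v$ is complex and $|v|\le\eta$. Then $L_1(f\circ z)=b\circ z$, where
\[
L_1=\sum_{i=0}^r a_i(z(t))\bigl(z'(t)^{-1}\partial\bigr)^i,\qquad a_r=1.
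\]
We have $(z'^{-1}\partial)^i=\partial^i+\sum_{j\le i}O(\eta)\partial^j$, and all $\mu_j\ge1$. Hence $L_1$ satisfies the hypothesis of Lemma~\ref{lem:inverse} when $\eta$ is small. The function $f\circ z-f$ has compact support, and by~(\ref{eq:flat}) and~(\ref{eq:b}),
\[
|L_1(f\circ z-f)|\le|b\circ z|+C\Pi K\le C\Pi B'.
\]
Part (ii) gives $|f(x+v)|\le CB'$. In the original variable, $f$ is therefore bounded by $CB'$ on the disc of radius $\eta d(x)$ about $x$. Cauchy's estimate completes the proof.
\end{proof}

\noindent\textbf{Step 4: heavy intervals force risk.}
Take $U=I$. Round each $\mu_j$ up to a power of two, denoted $\lambda_j$. Round $\delta(\xi)/\Pi$ up to $\sigma$ times a power of two, denoted $\gamma$, with $\gamma=0$ if $\delta\equiv0$. Put $\gamma_i=\gamma\lambda_1\cdots\lambda_i$. Define $\omega$ and heavy intervals from these numbers as in Section~\ref{sec:est}. Then $\omega(d)=\min_{0\le i\le r}\gamma_id^i$.

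On a heavy interval $[s,t]\subset I$, write $d=\min(x-s,t-x)$ and $e=(x-s)(t-x)/(t-s)$, and set
\[
\phi=\gamma\prod_{j=1}^r\frac{\lambda_je}{1+\lambda_je}.
\]
Since $d/2\le e\le d$, we have $4^{-r}\omega(d)\le\phi\le\omega(d)$. The inequalities $|F^{(i)}|\le CF/d^i$, $i\le r$, hold for $F=e$ and for positive constants. They are preserved, with a change in $C$, by sums, products and quotients of positive functions. Therefore
\[
|\phi^{(i)}|\le C\omega(d)/d^i\le C\gamma_i.
\]
The function $\phi$ vanishes to order $r$ at both ends, so its extension by zero belongs to $W^{r,\infty}$. By~(\ref{eq:flat}) and~(\ref{eq:forward}), $|L\phi|\le C\delta$. Also $\|\phi\|\ge4^{-r}\sigma$. Thus a multiple of $\phi$ has norm exactly $c_r\sigma$ and satisfies $|L\phi|\le\delta$.

Add such functions to an exact solution of $Lg_0=b$ on $[0,1]$. By Lemma~\ref{lem:cube}, any $M$ heavy intervals with disjoint interiors, taken from any of the windows, satisfy
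\begin{equation}
\sigma^2M\le CnR^*(\cH).
\label{eq:M}
\end{equation}

\noindent\textbf{Step 5: choice of a model.}
Suppose first that $\gamma\ge\sigma\Delta^{-r}$. Then $\omega(d)\ge\sigma$ for $d\ge\Delta$, so every interval $[x_{i-1},x_{i+1}]\subset I$ is heavy. The window has at most $2M_I+2$ points, where $M_I$ is the number of heavy intervals in a family with disjoint interiors. Fit it by interpolation.

Now let $\gamma<\sigma\Delta^{-r}$. Apply Lemma~\ref{lem:inverse}(i) with $L_1=L$ and $u=Lg-b$, and take real parts. On $I$, this gives
\[
g=f+h,\qquad Lf=b,\qquad |h^{(i)}|\le C\gamma_i\quad(0\le i\le r).
\]
In particular, $|f|\le B+C\sigma\Delta^{-r}$. By Lemmas~\ref{lem:analytic} and~\ref{lem:geom}, the window splits into at most $C\ell$ subwindows. On each, $f$ is within $\sigma/\sqrt n$ of a polynomial of degree at most $C\ell$.

If $\gamma<\sigma/\sqrt n$, approximate $h$ by zero. Otherwise, cap the $\lambda_j$ at the smallest power of two that is at least $1/\Delta$. The result is an admissible profile. Distances between design points are zero or at least $\Delta$, so capping changes neither the heavy intervals nor the functions~(\ref{eq:basis}) on the design.

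On each subwindow, give the function~(\ref{eq:basis}) the coefficient $h^{(i)}(s)/i!$. At distance $d$ from the assigned knot, the resulting sum is the Taylor polynomial with $i_0=\#\{j:\lambda_jd<1\}$ terms. Its error is at most $C\gamma_{i_0}d^{i_0}=C\omega(d)$. The squared errors between consecutive knots therefore sum to at most $C\sigma^2$.

We have constructed a model $S$ with $W\le C\ell W_0$ windows. Let $M$ be the total number of heavy intervals used. Their interiors are disjoint, and
\[
\dim S\le C(M+\ell W),\qquad \inf_{u\in S}\|u-g\|^2\le C\sigma^2(M+W).
\]
Lemma~\ref{lem:select} and~(\ref{eq:M}) prove~(\ref{eq:lin}). \qed

\subsection{Proof of Theorem~\ref{thm:nonlin}}

The first lemma links approximation by arcs to the risk with a known equation.

\begin{lemma}
\label{lem:bang}
For each $g\in\cG$, there are an integer $m\le8nR^*(\cG)/\sigma^2+2p+1$ and a function $f\in\cA_{3m}$ such that $\|f-g\|^2\le m\sigma^2$ and $\sup|f|\le B$.
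\end{lemma}

\begin{proof}
Let $H=\max g$. Extend $F_\pm$ from $[\min g,H]$ by clipping the second argument to that interval. The extended functions are globally Lipschitz in $y$, so their solutions exist throughout $[0,1]$. Cut $[0,1]$ into at most $2p+1$ strips, inside each of which both $F_\pm(\cdot,H)$ have constant sign, possibly zero.

For $s\le t$ in one strip, let $u$ solve $u'=F_+(x,u)$ with $u(s)=g(s)$. Let $v$ solve $v'=F_-(x,v)$ with $v(t)=g(t)$. By comparison, $u\ge g$ and $v\ge g$ on $[s,t]$. Define
\[
f_{s,t}=\min(u,v,H).
\]
This function lies between $g$ and $H$, and agrees with $g$ at $s$ and $t$. Since $F_+\ge F_-$, the inequality $u\ge v$ persists once it holds. Thus $\min(u,v)$ follows first $u$ and then $v$.

If $F_+(\cdot,H)<0$ in the strip, then $u\le H$. If $F_-(\cdot,H)>0$, then $v\le H$. In both cases the cap at $H$ has no effect. In the remaining case, $F_-(\cdot,H)\le0\le F_+(\cdot,H)$, so the constant $H$ satisfies the differential inequality. Here $u\ge H$ persists forwards and $v\ge H$ persists backwards, so the cap acts on at most one interval. In every case, $f_{s,t}$ satisfies the inequality in~(\ref{eq:G}). It consists of at most three arcs, with right-hand sides $F_+$, $0$ and $F_-$.

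The quantity $\sum_{s\le x_i\le t}(f_{s,t}-g)^2(x_i)$ is continuous in $t$, because solutions depend continuously on their data and each summand enters with value zero. Starting from the left end of a strip, increase $t$ until the sum equals $\sigma^2$. Call this a complete block, and restart from $t$. Each strip leaves at most one incomplete block.

Suppose that there are $M$ complete blocks in all. On each one, we may independently retain $g$ or substitute $f_{s,t}$, and the result belongs to $\cG$. Lemma~\ref{lem:cube} gives $M\le8nR^*(\cG)/\sigma^2$. Make the substitution on every block, complete or not, and take $m=M+2p+1$.
\end{proof}

The next lemma is a version of the Rolle argument of \citet{khovanskii}. It charges the quadratic part of the count once, however many arcs there are.

\begin{lemma}
\label{lem:zeros}
Fix $(P,Q)$, and let $A$ have bidegree at most $(kp,kq)$, with $k\ge1$. Consider $m$ arcs of $f'=P/Q$ on disjoint open intervals. If $A(x,f(x))$ vanishes identically on none of them, it has at most $C(kqm+k^2pq)$ zeros in total.
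\end{lemma}

\begin{proof}
Factors of $A$ depending only on $x$ contribute at most $kp$ zeros. Let $E$ be any other irreducible real factor, of bidegree $(p',q')$. Put $E^*=QE_x+PE_y$. Along an arc, the derivative of $E(x,f(x))$ is $E^*/Q$. If $E$ divides $E^*$, then $E(x,f(x))$ solves a homogeneous linear equation, and by hypothesis it has no zeros.

Otherwise, $E$ and $T=E^*E_y$ are coprime. Their resultant $\rho(x)$ with respect to $y$ is nonzero, and
\[
\deg\rho\le p'(2q'+q)+q'(2p'+p).
\]
Points with $E=T=0$ account for at most $\deg\rho$ zeros along the arcs. Call the connected components of $\{E=0,\ T\ne0\}$ \emph{branches}. Each is the graph of a smooth function $\varphi$ on an open interval. Wherever $f=\varphi$,
\[
(f-\varphi)'=E^*/(QE_y).
\]
For a given arc and branch, this has a fixed nonzero sign. Hence they meet at most once.

We count the branches by their right ends. At most $q'$ continue to $x=+\infty$. At a finite end $x_0$, the polynomial $E(x_0,\cdot)$ is nonzero by irreducibility. The cluster set of $\varphi$ is connected, so $\varphi$ tends either to infinity or to a root $y_0$ of that polynomial. The first possibility requires the leading coefficient in $y$ to vanish at $x_0$. It accounts for at most $p'q'$ branches.

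In the second case, $T(x_0,y_0)=0$. A root of multiplicity $j$ receives at most $j$ branches from the left. Its multiplicity in $\gcd(E(x_0,\cdot),T(x_0,\cdot))$ is at least $\max(1,j-1)\ge j/2$. The degree of this gcd is at most the corank of the Sylvester matrix at $x_0$, which is at most the order of vanishing of $\rho$ there. Thus there are at most $q'+p'q'+2\deg\rho$ branches.

If a branch meets an arc, it either passes over the right endpoint of the arc's interval, or ends within that interval or at that endpoint. The first event occurs for at most $q'$ branches per arc. The second occurs for at most one arc per branch. So $E$ contributes at most $mq'+q'+p'q'+3\deg\rho$ zeros. Sum over the factors, using $\sum p'\le kp$ and $\sum q'\le kq$.
\end{proof}

The \emph{pseudo-dimension} of a class is the largest number of points at which its members realize every pattern of lying above or not above suitable fixed thresholds.

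\begin{lemma}
\label{lem:cross}
The pseudo-dimension of $\cA_m$ is at most $C_0q(m+p)$, for an absolute constant $C_0$.
\end{lemma}

\begin{proof}
Take $f_1,f_2\in\cA_m$. Their common refinement has at most $2m$ intervals and involves at most nine pairs of equations. On one such interval, put $A=P_1Q_2-P_2Q_1$.

If $A(x,f_1(x))\equiv0$, local uniqueness shows that the set where $f_1=f_2$ is both open and closed. The difference then has constant sign. Otherwise, at each zero of $f_1-f_2$, its derivative equals
\[
\frac{A(x,f_1)}{Q_1(x,f_1)Q_2(x,f_2)}.
\]
There is thus at most one such zero on any subinterval where $A(x,f_1)\ne0$. By Lemma~\ref{lem:zeros} with $k=2$, the interval $[0,1]$ splits into at most $C_0q(m+p)$ intervals and points on which $f_1-f_2$ has constant sign. At a larger number of points, $f_1$ and $f_2$ cannot realize the two opposite alternating patterns.
\end{proof}

\noindent\textbf{Proof of~(\ref{eq:non1}).}
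Write $V=V_m$. We first show that, for $u\ge1$, any ball of radius $u\sigma\sqrt V$ contains at most
\begin{equation}
(eun/V)^{CV}
\label{eq:count}
\end{equation}
points of $\cN_m$. Translate the centre to zero. Write each point of $\Theta_m$ in the ball as $\theta'+\theta''$, where $\theta'$ is obtained by clipping the coordinates to $[-u\sigma,u\sigma]$. Translation and clipping do not increase pseudo-dimension.

The vectors $\theta''$ have at most $V$ nonzero coordinates. They can be covered by $\binom nV(1+10u)^V$ balls of radius $\sigma\sqrt V/5$. For the vectors $\theta'$, we use \citet[Corollary 3]{haussler}: for $0<t\le1$, a subset of $[0,1]^n$ of pseudo-dimension at most $V$ has $t$-packing number at most $e(V+1)(2e/t)^V$ in the normalized $\ell_1$ distance. Rescale and take $t=V/(100u^2n)$. This gives a cover of Euclidean radius $\sigma\sqrt V/5$. The sums of the two covers have diameter less than $\sigma\sqrt V$, which proves~(\ref{eq:count}).

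Let $\pen$ be the penalty of Section~\ref{sec:ode}. Fix a net point $\theta^*$ and put
\[
Z=\sup_\theta\bigl\{2\sigma\langle\varepsilon,\theta-\theta^*\rangle-\tfrac14\|\theta-\theta^*\|^2-\pen(\theta)\bigr\},
\]
where $\theta$ runs over all the nets. The definition of $\hat g$ gives
\[
\|\hat g-g\|^2\le3\|\theta^*-g\|^2+2\pen(\theta^*)+2Z.
\]
Jensen's inequality and the Gaussian moment generating function give
\begin{equation}
\E Z\le16\sigma^2\log\sum_\theta\exp\left\{-\frac{\|\theta-\theta^*\|^2}{128\sigma^2}-\frac{\pen(\theta)}{16\sigma^2}\right\}.
\label{eq:Z}
\end{equation}
Without the penalty, the contribution of $\cN_m$ to this sum is at most
\[
\sum_{u=1}^\infty(eun/V)^{CV}e^{-(u-1)^2V/128}\le(en/V)^{C'V}.
\]
For large $\kappa$, the full sum is at most $\sum_me^{-V_m}\le1$, so $\E Z\le0$. Since $V_m\ge D$, we obtain, for every $m$ and every $f\in\cA_m$,
\begin{equation}
\E\|\hat g-g\|^2\le C\{\|f-g\|^2+\sigma^2q(m+p)\log(en/D)\}.
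\label{eq:oracle}
\end{equation}
For $m\ge m_0$, this follows by using $\Theta_{m_0}$. Lemma~\ref{lem:bang} now proves~(\ref{eq:non1}).

\medskip
\noindent\textbf{Proof of~(\ref{eq:non2}).}
Take $f$ and $m$ from Lemma~\ref{lem:bang}, and let $k=\lceil\log_2(2+B\sqrt n/\sigma)\rceil\le C\ell$. By induction, along an arc,
\[
f^{(k)}=A_k(x,f)/Q(x,f)^{2k-1},
\]
where $A_k$ has bidegree at most $((2k-1)p,(2k-1)q)$. By Lemma~\ref{lem:zeros}, the design splits into at most $C(kqm+k^2D)$ windows, on whose convex hulls $f$ is a single arc and neither $f^{(k)}$ nor $f^{(k+1)}$ changes sign.

On such a hull, $|f^{(k)}|$ is monotone. From an interior point $x$, take the $k$th finite difference with step $d(x)/k$, in the direction in which $|f^{(k)}|$ increases. Its absolute value is at most $2^kB$ and at least $(d(x)/k)^k|f^{(k)}(x)|$. Hence
\[
|f^{(k)}(x)|\le k!\,B(2e/d(x))^k.
\]
Lemma~\ref{lem:geom} gives $W\le C\ell(kqm+k^2D)$ windows, on each of which a polynomial of degree less than $k$ is within $\sigma/\sqrt n$ of $f$. By Lemma~\ref{lem:select}, $nR(\tilde g,g)\le C_r\sigma^2(qm\ell^3+D\ell^4)$. Substitute the bound on $m$. \qed

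\subsection{Proof of Theorem~\ref{thm:price}}

The upper bound follows from~(\ref{eq:non1}), because $q\le D$.

For the lower bound, we use exact polynomial equations with $\mathcal Y=\mathbb R$. Each has minimax risk at most $C\sigma^2/n$. Indeed, uniqueness orders its solutions pointwise. For $j$ ordered vectors that are $\sigma$-separated, the squared distance between the first and last is at least $(j-1)\sigma^2$. A maximal $\sigma$-separated set therefore has at most $4u^2+1$ points in any ball of radius $u\sigma$. Apply the argument leading to~(\ref{eq:Z}) to least squares over this set, with zero penalty.

It remains to show that the union of the solution sets has minimax risk at least $c\sigma^2D\log(en/D)/n$. Below we choose an integer $K$ with $cD\le K\le D/4$. Put $N=\lfloor n/K\rfloor\ge4$, and divide the first $KN$ design points into $K$ consecutive groups of size $N$. Let $T$ contain one point from each group, and put $\tau=\sigma\sqrt{\log N}/2$.

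Consider the vectors $\theta^0+\tau\mathbf 1_T$, where $\theta^0$ is fixed and $T$ is uniform. Within a group, the pairwise divergences are $(\log N)/4$. By Fano's inequality, every rule misidentifies the selected point with probability at least $1/4$. The groups are independent, so the Bayes risk is at least
\[
K\tau^2/(8n)\ge c\sigma^2D\log(en/D)/n.
\]
It suffices to approximate all these vectors arbitrarily well by solutions. The common translation $\theta^0$ may depend on the accuracy.

\medskip
\noindent\textbf{The case $q=1$.}
Take $K=\lfloor(p+1)/2\rfloor$ and
\[
g_T(x)=\tau\exp\Bigl\{-\Gamma\prod_{t\in T}(x-t)^2\Bigr\}.
\]
This solves $g'=ag$ with $\deg a=2K-1\le p$. As $\Gamma\to\infty$, it converges to $\tau\mathbf 1_T$ on the design.

\medskip
\noindent\textbf{The case $q\ge2$, $p\ge5$.}
Take $s=\lfloor(p-1)/4\rfloor$, $m=\lfloor(q+2)/4\rfloor$ and $K=ms$. Combine the groups into $m$ consecutive blocks of $s$ groups, adding any leftover points to the last block. Let $T_j$ be the part of $T$ in block $j$. Choose $t_j$ strictly between blocks $j$ and $j+1$, and set $t_m=2$. For positive $\Gamma$ and $H$, define
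\begin{align*}
Q_j(x)&=1+\Gamma\prod_{t\in T_j}(x-t)^2,&
P_j(x,v)&=(Q_j(x)v-\tau)^2+Q_j(x)^2(x-t_j),\\
h_j(v)&=\prod_{l\ne j}\Bigl(\frac{v-l}{j-l}\Bigr)^4,&
P(x,y)&=\sum_{j=1}^mh_j(y/H)P_j(x,y-jH).
\end{align*}
The bidegree of $P$ is at most $(4s+1,4m-2)$, and hence at most $(p,q)$. For $x>t_j$, the quadratic $P_j(x,\cdot)$ is positive. For $-1\le x<t_j$, its smaller root is
\[
v_j(x)=\tau/Q_j(x)-\sqrt{t_j-x}\in(-2,\tau).
\]
Let $g_T$ solve $g'=\Lambda P(x,g)$ with $g(-1)=0$. We show that it follows $jH+v_j$ at the design points of block $j$.

Fix a small $\eta>0$. First choose $\Gamma$ so that $\tau/Q_j\le\eta$ at all points of block $j$ outside $T_j$. As $H\to\infty$, we have $P(x,jH+v)\to P_j(x,v)$ uniformly on compact sets. This is because, for $l\ne j$, the weight $h_l$ is $O(H^{-4})$ and $P_l$ is $O(H^2)$. Moreover,
\[
P_j(x,v_j(x)+\eta)=Q_j(x)^2\eta\bigl(\eta-2\sqrt{t_j-x}\bigr)<0
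\]
from $x=-1$ to the end of block $j$, and up to $x=1$ when $j=m$. Choose $H>\tau+2$ so large that $P<0$ on each of the corresponding curves $y=jH+v_j(x)+\eta$. For large $\Lambda$, the solution cannot cross these curves from below. Since $P(x,0)>0$, it is also nonnegative, and so exists on $[-1,1]$.

Now let $x_i$ lie in block $j$. For $x$ in a short closed interval ending at $x_i$, and $0\le y\le jH+v_j(x_i)-\eta$, every $P_l(x,y-lH)$ is positive. For $l<j$ this holds because $x>t_l$. For $l\ge j$ it holds because $y-lH$ is below the smaller root. The weights are nonnegative and never all vanish, so $P$ has a positive minimum on this rectangle. For large $\Lambda$, it follows that $g_T(x_i)\ge jH+v_j(x_i)-\eta$.

There are finitely many $T$, so the same $\Gamma,H,\Lambda$ work for all of them. With $\theta_i^0=jH-\sqrt{t_j-x_i}$ on block $j$, we have
\[
|g_T(x_i)-\theta_i^0-\tau\mathbf 1_T(x_i)|\le2\eta.
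\]
Let $\eta\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:airy}}

For a known equation, project onto its two-dimensional solution space. This gives risk at most $2\sigma^2/n$.

The analytic functions $s\mapsto(x_i+s)^{3/2}$ on $s>0$ are linearly independent. Indeed, let $i$ be the first index appearing in a nontrivial relation. Continue the relation to $s>-x_i$, and differentiate twice. Exactly one term is unbounded as $s\downarrow-x_i$, which is impossible. Each nontrivial integer combination therefore has only countably many zeros. Choose $s\ge1$ so that the numbers $(x_i+s)^{3/2}$ are rationally independent.

The Airy function satisfies $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$ and
\[
\mathrm{Ai}(-z)=\pi^{-1/2}z^{-1/4}\{\sin(\tfrac23z^{3/2}+\tfrac\pi4)+o(1)\},\qquad z\to\infty
\]
\citep[Chapter 11]{olver}. The function $g_\lambda(x)=\sigma\sqrt\pi\{\lambda(1+s)\}^{1/4}\mathrm{Ai}(-\lambda(x+s))$ solves $g''=-\lambda^3(x+s)g$. Uniformly on $[0,1]$, as $\lambda\to\infty$,
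\[
g_\lambda(x)=\sigma\Bigl(\frac{1+s}{x+s}\Bigr)^{1/4}\Bigl\{\sin\bigl(\tfrac23\lambda^{3/2}(x+s)^{3/2}+\tfrac\pi4\bigr)+o(1)\Bigr\}.
\]
The amplitude lies between $\sigma$ and $2^{1/4}\sigma$. By Kronecker's theorem, the vectors of phases at the design points are dense in the torus, even when $\lambda$ is required to be arbitrarily large. Thus solutions bounded by $2\sigma$ approximate every point of $\{0,\sigma\}^n$ arbitrarily well. Lemma~\ref{lem:cube} and continuity of the Bayes risk give the lower bound $\sigma^2/8$. The denominator in~(\ref{eq:price}) is at most $3\sigma^2/n$. \qed

\subsection{Proof of Corollary~\ref{cor:pred}}

Select the nets greedily from fixed countable dense subsets of $\cA_m\subset C[0,1]$ and of $\mathbb R^n$. They then depend measurably on the design.

Lemmas~\ref{lem:cube} and~\ref{lem:bang} remain valid with $\|f\|^2$ replaced by $n\int f^2d\nu$ and $R^*$ by $R_\nu^*$. Their proofs are the same, since the divergence between two regression functions is now $n\int(f_1-f_2)^2d\nu/(2\sigma^2)$. The bound on the number of complete blocks ensures that the construction stops. We obtain a nonrandom $f\in\cA_{3m}$ with
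\[
|f|\le B,\qquad \int(f-g)^2d\nu\le m\sigma^2/n,\qquad m\le8nR_\nu^*(\cG)/\sigma^2+2p+1.
\]
Put $V=q(m+p)$. Lemma~\ref{lem:zeros} with $A=P$ shows that $f$ has at most $CV$ monotone pieces. Its total variation is therefore at most $CBV$.

Let $S$ be the largest $\nu$-mass of a gap in the design, including the two end gaps. The largest spacing of $n-1$ uniform points has mean $n^{-1}\sum_{j\le n}1/j$. Hence the conditional mean of $S$, given any one member of the unordered sample, is at most $\log(en)/n$. Between $x_i$ and the next design point, write
\[
\hat g(x)-g(x)=(\hat g-f)(x_i)+\{f(x_i)-f(x)\}+(f-g)(x).
\]
Including the end gaps, this gives
\[
\int(\hat g-g)^2d\nu\le C\Bigl\{S\|\hat g-f\|^2+SB^2V+\int(f-g)^2d\nu\Bigr\}.
\]
Apply~(\ref{eq:oracle}) conditionally on the design, and use $\E(S\|f-g\|^2)\le m\sigma^2\log(en)/n$. The expected loss is at most $CV\log(en)\{\sigma^2\log(en)+B^2\}/n$. Substituting the bound on $m$ proves the corollary. \qed

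\end{document}
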